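# Learning Bayesian Networks: The Limits of Unification for Mixed Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Heckerman and Geiger combine the BDe and BGe metrics to score mixed networks that are *ordered*, meaning that no discrete variable has a continuous parent. We ask whether the remaining structures can also be scored, when the true network is ordered.

Consider a domain with at least two discrete and six continuous variables, and any decomposable, likelihood-equivalent metric computed from local counts, means, and covariances. If the metric recovers almost every ordered network against ordered competitors, then it eventually prefers a false structure for almost all parameters in an explicit open set. This set is the same for every such metric.

We then allow higher moments, for metrics whose arc scores per case have continuous, nontrivial limits. With $k\ge4$ binary and at least six continuous variables, moments of order $2^{k-2}$ are necessary for recovery against all structures, and order $2^{k+2}$ suffices. Finally, if regression slopes do not depend on discrete parents, a closed-form metric using only second moments achieves such recovery.

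## 1 Introduction

Heckerman and Geiger (1995) showed that their metrics for discrete and Gaussian networks are instances of one formula, the Be metric. It has one local term per node, gives equivalent structures equal scores, and needs only counts, means, and scatter matrices. At the end of their Section 5.2, they combine the two instances for a mixed domain, on the condition that the discrete variables precede the continuous ones. In this paper, we determine what it costs to remove that condition.

Bøttcher (2001) develops the Bayesian construction and keeps the condition. Andrews, Ramsey, and Cooper (2018, 2019) remove it in their conditional-Gaussian and degenerate-Gaussian scores, which treat certain non-normal distributions as normal. Gaussian scoring is known to mislead when the true regressions are misspecified (Schultheiss and Bühlmann, 2023). Each of these works concerns particular scores, and so leaves open whether a better formula exists. Our lower bounds apply to whole classes of metrics, and the data always come from Heckerman and Geiger's own model. We know of no earlier bounds of this kind for mixed domains.

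Section 3 treats arbitrary measurable functions of second-order statistics. Section 4 treats higher moments, under a continuity assumption. Section 5 constructs two metrics that show where the lower bounds stop.

Let $U=U_d\cup U_c$, where the variables in $U_d$ have finitely many states (at least two) and those in $U_c$ are real. We write $X_d$ and $X_c$ for the two parts of a set $X$, and denote unions by juxtaposition. A *structure* $B$ is a directed acyclic graph on $U$, with parent sets $\Pi_x$. Two structures are *equivalent* if they have the same adjacencies and unshielded colliders (Verma and Pearl, 1990). Variables that we omit when describing a structure are isolated.

The parameters $\theta$ of an ordered structure $B$ consist of a positive probability table for each discrete node, and a normal linear regression for each continuous node and each state of its discrete parents. They form a connected open set $\Theta_B$. We call the distributions $P_\theta$ *conditional Gaussian*, or CG (Lauritzen and Wermuth, 1989). The database $D$ holds $m$ independent complete cases, and $D^X$ is its restriction to $X$. "Almost every" refers to Lebesgue measure, and "whp" means with probability tending to one as $m\to\infty$.

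Our main example is the collider $d_1\to y\leftarrow d_2$, with $d_1,d_2$ discrete and $y$ continuous. Define

$$
\Delta=\tfrac12\Big[\log \operatorname{Var}(y)+\mathbb E\log\operatorname{Var}(y\mid d_1d_2)-\sum_{j=1}^2\mathbb E\log\operatorname{Var}(y\mid d_j)\Big]. \tag{1}
$$

The set where $\Delta>0$ is open and nonempty. For instance, let $d_1,d_2$ be fair bits, and let $y$ have mean zero, with variance 16 if both bits are 1 and variance 1 otherwise. Then $\Delta=\frac12\log(19/17)$. For larger state spaces, group the states into two classes.

A metric that fits one normal distribution per discrete state favors the fork $d_1\leftarrow y\to d_2$ over the true collider by about $m\Delta$. We shall see that no other use of the same statistics repairs this error without creating another. We need the following form of the central limit theorem.

**Theorem 1 (Prokhorov; see Bally and Caramellino, 2016, Theorem 2.2).** *Consider independent copies of a random vector with finite nonsingular covariance. If the sum of some number of copies has a density, then the standardized sums converge in total variation to the standard normal distribution.*

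## 2 Scoring Metrics for Mixed Domains

A *metric* assigns a real score $S(B)$ to every structure and database, subject to the next two assumptions. It may depend in any way on $m$ and on the names of the variables.

**Assumption 1 (Decomposability).** *$S(B)=\sum_x f(x,\Pi_x)$, where $f(x,\Pi)$ is a measurable function of $D^{x\Pi}$.*

**Assumption 2 (Likelihood Equivalence).** *Equivalent structures have equal scores.*

These assumptions are known to give the logarithmic form of the Be metric (compare Studený, 2005).

**Lemma 2.** *There are functions $F(X)$ of $D^X$, with $F(\emptyset)=0$, such that $f(x,\Pi)=F(x\Pi)-F(\Pi)$.*

**Proof:** Connect $X$ completely, and let $F(X)$ be the sum of the terms of its nodes. By Assumption 2, the ordering of $X$ does not matter. For $X=x\Pi$, place $x$ last. □

Conversely, any $F$ defines a metric, by the arc-reversal argument in Section 7.3 of Heckerman and Geiger (1995). We write

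$$
I(X;W\mid A)=F(XWA)+F(A)-F(XA)-F(WA),
$$

and omit $A$ when it is empty. Thus $I(y;X)$ is the score gained by giving $y$ the parents $X$.

**Assumption 3 (Ordered Recovery).** *For every ordered $B$, almost every $\theta\in\Theta_B$, and every ordered $B'$ not equivalent to $B$, we have $S(B)>S(B')$ whp under $P_\theta$.*

A metric has *full recovery* if the same holds without requiring $B'$ to be ordered. We exempt null sets so that a failure cannot be blamed on a coincidence among the parameters. A failure then has positive probability under every prior with a positive density.

Both lower bounds use the following comparison. For $A\subseteq U_d$, an *$A$-normal law* of some continuous variables is a choice of one nonsingular normal distribution for each state $s$ of $A$. The *profile* of such a law of $(x,W)$ is the vector

$$
\lambda_s=-\tfrac12\log(1-\rho_s^2),
$$

where $\rho_s$ is the multiple correlation of $x$ with $W$ in state $s$. Inequalities between vectors are meant in every coordinate.

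**Lemma 3 (Chain Comparison).** *Let $z,z',x$ be distinct continuous variables, and let $W$ be a nonempty set of other continuous variables. Fix a structure on $U_d$, give all of $z,z',x,W$ the parents $A$, and connect $W$ completely. Form two structures by adding*

$$
B_1:\ x\leftarrow z\to z'\to W,\qquad B_2:\ z\leftarrow x\to W\to z'.
$$

*Then $S(B_1)-S(B_2)=I(z;z'\mid A)-I(x;W\mid A)$.*

*Moreover, let $\sigma$ and $\tau$ be $A$-normal laws of $(x,W)$ and $(z,z')$, with profiles $\lambda$ and $\ell$. They are the marginals of a distribution for $B_1$ if $\lambda<\ell$, and of a distribution for $B_2$ if $\lambda>\ell$.*

**Proof:** The identity follows from Lemma 2 by cancellation.

For the second claim, work in one state of $A$. Let $\hat x$ be the standardized best linear predictor of $x$ from $W$, or any standardized linear function of $W$ if $\rho_s=0$. Then $W$ is an affine function of $\hat x$ plus a residual independent of $(x,\hat x)$.

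Correlations multiply along a normal Markov chain. If $\lambda_s<\ell_s$, we can therefore choose the two outer correlations of the chain $x-z-z'-\hat x$ in $(-1,1)$ so that its ends have correlation $\rho_s$. Adding the residual produces $W$. If $\lambda_s>\ell_s$, use the chain $z-x-\hat x-z'$ in the same way. □

Next, the definition of $I$ gives

$$
I(y;uv\mid A)+I(u;v\mid A)=I(u;yv\mid A)+I(y;v\mid A). \tag{2}
$$

For continuous $y,u,v$ with an $A$-normal law, the four profiles have the form $\alpha+\gamma$, $\beta$, $\beta+\gamma$, $\alpha$. All positive vectors $\alpha,\beta,\gamma$ occur, because the correlations of $y$ and $u$ with $v$, and their partial correlation given $v$, vary freely. As in axiomatic treatments of entropy (e.g., Aczél, Forte, and Ng, 1974), such an identity leads to Cauchy's equation.

**Lemma 4.** *Let $\mathcal L$ be a dense subset of the open positive orthant. Let $\phi:\mathcal L\to\mathbb R$ satisfy $\phi(\ell)\le\phi(\ell')$ whenever $\ell<\ell'$, and*

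$$
\phi(\ell_1)+\phi(\ell_2)\le\phi(\ell_3)+\phi(\ell_4) \tag{3}
$$

*whenever $\ell_1<\alpha+\gamma$, $\ell_2<\beta$, $\ell_3>\beta+\gamma$, and $\ell_4>\alpha$ for some positive $\alpha,\beta,\gamma$. Then $\phi(\ell)=c+\omega\cdot\ell$ with $\omega\ge0$.*

**Proof:** For positive $\lambda$, put $\psi(\lambda)=\inf\{\phi(\ell):\ell>\lambda\}$. This function is finite and nondecreasing.

Given $\ell_3>\beta+\gamma$ and $\ell_4>\alpha$, choose $\alpha'>\alpha$ and $\beta'>\beta$ that still satisfy these inequalities. Choose $\ell_1$ strictly between $\alpha+\gamma$ and $\alpha'+\gamma$, and $\ell_2$ strictly between $\beta$ and $\beta'$. Applying (3) and taking infima gives

$$
\psi(\alpha+\gamma)+\psi(\beta)\le\psi(\beta+\gamma)+\psi(\alpha).
$$

By symmetry, equality holds. Hence $\psi(\alpha+\gamma)-\psi(\alpha)$ depends only on $\gamma$. It is additive and nonnegative, and therefore linear. So $\psi$ is affine. Finally, $\psi(\lambda)\le\phi(\ell)\le\psi(\ell)$ for all $\lambda<\ell$, so $\phi=\psi$ on $\mathcal L$. □

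## 3 A Lower Bound for Second-Order Metrics

**Assumption 4 (Second-Order Statistics).** *With $X=x\Pi$, the term $f(x,\Pi)$ depends only on the count, the sample mean of $X_c$, and the scatter matrix of $X_c$ in each state of $X_d$.*

The same is then true of $F(X)$. The assumption covers BDe combined with one BGe factor per discrete state, and both scores of Andrews et al.

In this section, Assumptions 1–4 hold and $|U_c|\ge6$. We reserve two continuous variables $z,z'$ as a reference pair. The others form a set $Y$ containing $y,u,u',v$.

### 3.1 Matching Moments

**Lemma 5 (Transfer).** *Let two CG distributions $P,P'$ have the same marginal on $A\subseteq U_d$. Let $t$ be a vector of distinct nonconstant monomials in the continuous variables, with $\mathbb E_P[t\mid A]=\mathbb E_{P'}[t\mid A]$. Consider events determined by $D^A$ and the sums of $t$ within the states of $A$. If they hold whp under $P$, they hold whp under $P'$.*

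**Proof:** No nontrivial linear combination of the monomials is constant. Hence $t$ has nonsingular covariance in each state, and its partial derivatives, taken over all points, span the space. It follows that the polynomial map $(x_1,\dots,x_J)\mapsto\sum_j t(x_j)$, for $J=\dim t$, has full rank somewhere, and thus almost everywhere. So a sum of $J$ copies of $t$ has a density.

Center each within-state sum at its conditional expectation and divide by the square root of the count. This statistic is the same under $P$ and $P'$. By Theorem 1, its joint law with $D^A$ is within $o(1)$ in total variation of $\mathrm{law}(D^A)\otimes N$ under $P$, and of $\mathrm{law}(D^A)\otimes N'$ under $P'$. Here $N,N'$ are fixed nonsingular normal laws. The claim follows because $N'$ has a fixed integrable density with respect to $N$. □

**Lemma 6 (Null Sets).** *Let $g$ be a polynomial map on an open set $\Theta$.*

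*(a) If almost every point of $\Theta$ has some property, then almost every point of $g(\Theta)$ has a preimage with that property.*

*(b) If $g(\Theta)$ has an interior point, then preimages of null sets are null.*

**Proof:** Critical values form a null set by Sard's theorem. Near a regular point, $g$ is a projection in suitable coordinates, and Fubini's theorem applies. This proves (a). In case (b), a regular point exists, so almost every point is regular, and the same local argument applies. □

The true structures in this section have no arcs between discrete variables. By Fubini's theorem, for almost every product distribution $p$ on $U_d$, Assumption 3 holds for almost all values of the remaining parameters in each such structure. Fix such a $p$, and write $p_s$ for the probability of state $s$ of $A$.

**Lemma 7 (Reference Scores).** *For each $A$, there are a countable dense set $\mathcal L$ of positive profiles and functions $\mu_m(\ell)$ of $D^A$ with the following property. Let $x\in Y$ and $\emptyset\ne W\subseteq Y\setminus\{x\}$. For almost every $A$-normal law of $(x,W)$, with profile $\lambda$, and all $\ell<\lambda<\ell'$ in $\mathcal L$,*

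$$
\mu_m(\ell)<I(x;W\mid A)<\mu_m(\ell')\quad\text{whp}.
$$

*Each inequality in the hypothesis of Lemma 4 holds whp for $\mu_m$.*

**Proof:** Apply Assumption 3 and Lemma 6(a) to Lemma 3. Almost every pair $(\sigma,\tau)$ with $\lambda<\ell$ has a joint distribution under which $I(x;W\mid A)<I(z;z'\mid A)$ whp. For almost every pair with $\lambda>\ell$, the reverse inequality holds in the same sense.

Neither side uses products between $(x,W)$ and $(z,z')$. By Lemma 5, the inequalities remain true when these two groups are independent given $A$.

By Fubini's theorem, almost every $\tau$ has this property against almost every $\sigma$. Choose countably many such $\tau$ with distinct profiles forming a dense set $\mathcal L$. Let $\mu_m(\ell)$ be a conditional median of $I(z;z'\mid A)$ given $D^A$, under the chosen law with profile $\ell$. For $\ell>\lambda$, conditional independence gives

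$$
\Pr\big(I(x;W\mid A)\ge\mu_m(\ell)\big)\le2\Pr\big(I(x;W\mid A)\ge I(z;z'\mid A)\big)\to0.
$$

The other bound is symmetric.

Monotonicity of $\mu_m$ follows by choosing a nonexceptional law with an intermediate profile. Inequality (3) follows from (2): the conditions on $\alpha,\beta,\gamma$ are open, so some nonexceptional law satisfies them. □

### 3.2 Continuous Parents

**Lemma 8.** *There are constants $a_m>0$ such that*

$$
I(y;v)/a_m\to-\tfrac12\log\big(1-\operatorname{corr}(y,v)^2\big)
$$

*in probability, under every CG distribution for which the mean and covariance of $(y,v)$ lie outside a fixed null set.*

**Proof:** Take $A=\emptyset$, so that the $\mu_m(\ell)$ are numbers. A true single arc beats the empty structure, so each $\mu_m(\ell)$ is eventually positive. Fix $\ell_0\in\mathcal L$ and put $a_m=\mu_m(\ell_0)/\ell_0$ for large $m$.

If $\ell_1<2\ell$, then (3), with $\ell_3=\ell_4=\ell$ and $\beta$ small, gives $\mu_m(\ell_1)\le2\mu_m(\ell)$ eventually. By iteration, each sequence $\mu_m(\ell)/a_m$ is bounded. By Lemma 4, any pointwise subsequential limit is $c+\omega\ell$ with $c\ge0$. Along that subsequence, Lemma 7 gives $I/a_m\to c+\omega\lambda$ for almost every normal law of any pair in $Y$.

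To find $c$, let $B$ have the arcs $u\to v\leftarrow u'$ and $v\to y$. Obtain $B'$ by replacing the last arc with $u\leftarrow y\to u'$. Then

$$
S(B)-S(B')=I(y;v)-I(y;u)-I(y;u').
$$

Under $B$, each of these three pairs ranges over all nonsingular normal laws. By Lemma 6(b), all three are nonexceptional for almost every parameter. Taking the slopes near zero, Assumption 3 gives $c-2c\ge0$. Hence $c=0$, and our normalization gives $\omega=1$.

All subsequential limits agree, which proves the claim for normal pairs. Lemma 5 extends it to CG distributions with the same first two moments. □

### 3.3 Discrete Parents

**Lemma 9.** *Let $A\neq\emptyset$, and let $W$ be $\emptyset$ or $\{u\}$. Write $V=\operatorname{Var}(y)$ and $r_s=\operatorname{Var}(y\mid W,A=s)$. For almost every $A$-normal law of $(y,W)$,*

$$
\tfrac12\log\frac{V}{\sum_s p_sr_s}-o_P(1)\ \le\ \frac{I(y;WA)}{a_m}\ \le\ \tfrac12\log\frac{V}{\min_s r_s}+o_P(1).
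$$

**Proof:** Give $W$ the parents $A$, and give $v$ the parents $WA$. Let $y$ have parents $WA$ in $B_3$ and the single parent $v$ in $B_4$. Then

$$
S(B_3)-S(B_4)=I(y;WA)-I(y;v).
$$

In either structure, the mean and covariance of $(y,v)$ are polynomials in the continuous parameters and take all nonsingular values. By Lemmas 6(b) and 8, for almost every parameter,

$$
I(y;v)/a_m\to i:=-\tfrac12\log(1-\operatorname{corr}(y,v)^2).
$$

Any $A$-normal law of $(y,W)$ extends to $B_3$ by letting $v$ equal $\mathbb E[y\mid W,A]$ plus a small independent noise. This makes $i$ arbitrarily close to the stated lower bound. The law also extends to $B_4$, with $y$ equal to $v$ plus noise of any variance $\epsilon<\min_s r_s$. Then $i=\frac12\log(V/\epsilon)$, which can be arbitrarily close to the upper bound.

For each rational $b$, apply Assumption 3 and Lemma 6(a) to the open parameter sets $\{i>b\}$ for $B_3$ and $\{i<b\}$ for $B_4$. Discarding countably many null sets gives both bounds. □

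These two bounds determine the score of discrete parents.

**Lemma 10.** *For $A\ne\emptyset$ and almost every $A$-normal law of $y$,*

$$
I(y;A)/a_m\to\tfrac12\log\operatorname{Var}(y)-\tfrac12\mathbb E\log\operatorname{Var}(y\mid A)\quad\text{in probability}. \tag{4}
$$

**Proof:** For an $A$-normal law of $(y,u)$ with profile $\lambda$, put $t_s=\operatorname{Var}(y\mid A=s)$. The residual variances given $u$ are $r_s=t_se^{-2\lambda_s}$. We have

$$
I(y;u\mid A)=I(y;uA)-I(y;A). \tag{5}
$$

Apply Lemma 9 to both terms on the right; $V$ cancels. Choose nonexceptional laws with every $t_s$ near 1 and with $\lambda$ just below or just above a given $\ell\in\mathcal L$. Lemma 7 yields

$$
-\tfrac12\log\sum_s p_se^{-2\ell_s}-o_P(1)\le\frac{\mu_m(\ell)}{a_m}\le\max_s\ell_s+o_P(1). \tag{6}
$$

Regard the databases as initial segments of one infinite sample. We have countably many statements that hold whp: the hypotheses of Lemma 4, and (6) with rational tolerances. By the Borel–Cantelli lemma, every subsequence has a further subsequence along which, almost surely, each of them eventually holds.

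On such a sample path, every pointwise limit point of $\mu_m/a_m$ has the form $c+\omega\cdot\ell$ and obeys (6) without error terms. By continuity, it obeys those bounds for all $\ell\ge0$. Setting $\ell=0$ gives $c=0$. Differentiating the lower bound at zero gives $\omega_s\ge p_s$. The upper bound at $(1,\dots,1)$ gives $\sum_s\omega_s\le1$. Therefore $\omega_s=p_s$.

Thus $\mu_m(\ell)/a_m\to\sum_s p_s\ell_s$ in probability. By Lemma 7, for almost every law of $(y,u)$,

$$
I(y;u\mid A)/a_m\to\tfrac12\sum_s p_s\log(t_s/r_s).
$$

For almost every law of $y$, almost every extension to $u$ is nonexceptional. Choose extensions with all $r_s$ arbitrarily close to one number $\epsilon<\min_s t_s$. Both bounds of Lemma 9 on $I(y;uA)/a_m$ then approach $\frac12\log(V/\epsilon)$. Substituting in (5) gives (4). □

**Theorem 11.** *Let $|U_d|\ge2$ and $|U_c|\ge6$, and let a metric satisfy Assumptions 1–4. For almost every parameter of the collider $d_1\to y\leftarrow d_2$ with $\Delta>0$,*

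$$
S(d_1\leftarrow y\to d_2)>S(d_1\to y\leftarrow d_2)\quad\text{whp}.
$$

*In particular, no metric satisfying Assumptions 1, 2, and 4 has full recovery on such a domain.*

**Proof:** The difference of the scores is

$$
I(y;d_1)+I(y;d_2)-I(y;d_1d_2).
$$

Lemma 10 applies directly to the last term. Given $d_j$ alone, $y$ is a normal mixture. Its conditional means and variances are polynomials in the continuous parameters and take all admissible values. By Lemma 6(b), they are almost always those of a nonexceptional $\{d_j\}$-normal law. Lemma 5 then gives (4) for $I(y;d_j)$ as well.

The difference divided by $a_m$ therefore tends to $\Delta$ in probability. This holds for almost every $p$, and Fubini's theorem gives the first claim. The second follows because full recovery implies ordered recovery. □

## 4 A Lower Bound for Higher Moments

Third or fourth moments can expose the mixtures in the preceding example. We now show that they only postpone the failure. We replace Assumption 4 with the following condition, which places no restriction on the terms involving only discrete variables.

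**Assumption 5 (Continuous Limits of Order $q$).** *For every continuous $y$, set $X\not\ni y$, and CG distribution, $I(y;X)/m$ converges in probability to a finite number $w(y;X)$. Furthermore:*

1. *$w(y;X)$ is continuous in the parameters of the distribution.*
2. *For a single continuous $x$, $w(y;x)$ is determined by the moments of $(y,x)$ of order at most $q$. For a single discrete $x$, it is determined by the law of $x$ and the first $q$ conditional moments of $y$.*
3. *$w(z;z')\ne0$ for some continuous pair $z,z'$ under some normal law.*

In this section, Assumptions 1–3 and 5 hold, $|U_c|\ge6$, and $U_d$ consists of $k\ge4$ binary variables. We suppose that $q<2^{k-2}$. We single out $d_1,d_2,d_3$, and use the $r=2^{k-3}$ joint states of the other discrete variables to label mixture components. Note that $q\le2r-1$. The pair in condition 3 serves as the reference pair.

**Lemma 12.** *Every vector sufficiently close to the first $q$ moments of $N(0,1)$ is the moment vector of a mixture, with positive weights, of $r$ normal distributions of variance $1/2$.*

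**Proof:** Gaussian quadrature gives $r$ distinct nodes with positive weights that match the moments of $N(0,1/2)$ of orders $0,\dots,2r-1$. The Jacobian of these moments with respect to the weights and nodes is a confluent Vandermonde matrix with rescaled columns, so it is nonsingular. Hence all nearby moment vectors are attained. Convolution with $N(0,1/2)$ acts on moment vectors by an invertible triangular map. □

By continuity, Assumption 3 gives weak inequalities between limiting scores at *every* parameter. A distribution belonging to two ordered structures therefore gives them the same limiting score. We call this a *tie*. Write $w(y;W\mid A)=w(y;WA)-w(y;A)$.

**Lemma 13.** *After multiplying the metric by a positive constant, the following holds. Each positive distribution $p$ on $U_d$ has an associated probability distribution $\omega$ on $U_d$, whose marginal on any $A$ depends only on the marginal of $p$ on $A$. For every $A$-normal law of $(y,u)$ with positive profile $\lambda$,*

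$$
w(y;u\mid A)=\sum_s\omega(A=s)\lambda_s.
$$

**Proof:** Fix $A$ and its distribution. Let $\phi(\ell)$ be $w(z;z'\mid A)$ for the standardized law with profile $\ell$ and nonnegative correlations. Lemma 3 gives

$$
\phi(\ell)\le w(x;W\mid A)\le\phi(\ell')\qquad(\ell<\lambda<\ell').
$$

By continuity, $w(x;W\mid A)=\phi(\lambda)$. Equation (2) and Lemma 4 show that $\phi$ is affine and nondecreasing. Ties give $\phi(0)=0$, so $\phi(\lambda)=\omega^A\cdot\lambda$ with $\omega^A\ge0$.

If $\omega^\emptyset$ were zero, Lemma 3 and continuity would give $w(z;z')=0$ for every normal law. We may therefore scale so that $\omega^\emptyset=1$.

Now let the law of $(y,u)$ depend on $U_d$ only through $A$. Ties give $w(y;uU_d)=w(y;uA)$ and $w(y;U_d)=w(y;A)$. Hence $\omega^A$ is the marginal of $\omega^{U_d}$. The case $A=\emptyset$ shows that the total mass is one. □

For the rest of this section, let $y=u+e$, where $e$ is independent standard normal noise. Suppose $u$ depends on $U_d$ only through $A$ and is normal with variance $t_s$ in state $s$. The tie $w(y;u)=w(y;uA)$ gives

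$$
w(y;u)-w(y;A)=\tfrac12\sum_s\omega(A=s)\log(1+t_s). \tag{7}
$$

Let $R\ge1$ be large and put $\Lambda=\frac12\log R$. Let $M_1$ and $M_0$ be the vectors of the first $q$ moments of $N(0,R)$ and $N(0,1)$. If $u$ has conditional moments $M_i$ given $d_j=i$, for $i=0,1$, then

$$
w(y;u)-w(y;d_j)=\omega(d_j=1)\Lambda+O(1). \tag{8}
$$

Indeed, condition 2 lets us replace both conditional laws of $u$ by normal ones, and then (7) applies. The $O(1)$ terms in this section are bounded by absolute constants.

**Lemma 14.** *The distributions $\omega$ and $p$ have the same marginal on $(d_1,d_2)$.*

**Proof:** Write $g(\pi)$ for the value of $\omega(d_3=1)$ when $p(d_3=1)=\pi$. Fix a positive law of $(d_1,d_2)$ and an event $C$ for this pair, of probability $\pi\in(0,1)$.

Let $d_3$ equal the indicator of $C$ with probability $1-\gamma$, and otherwise be an independent bit of mean $\pi$. Put $\bar M=\pi M_1+(1-\pi)M_0$. Independently of $d_3$ given $(d_1,d_2)$, give $u$ the moments

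$$
\frac{M_1-\gamma\bar M}{1-\gamma}\ \text{ on }C,\qquad \frac{M_0-\gamma\bar M}{1-\gamma}\ \text{ off }C.
$$

For small $\gamma>0$, depending on $R$, Lemma 12 and rescaling realize these moments with component variances $R/2$ on $C$ and $1/2$ off $C$. The moments of $u$ given $d_3=i$ are exactly $M_i$.

Assumption 3 gives $w(y;U_d)\ge w(y;d_3)$. By (7) and (8),

$$
\omega(C)\Lambda\le g(\pi)\Lambda+O(1).
$$

Neither $\omega(C)$ nor $g(\pi)$ depends on $R$ or $\gamma$. Hence $\omega(C)\le g(\pi)$. Exchanging the two variances gives $1-\omega(C)\le1-g(\pi)$, so $\omega(C)=g(\pi)$.

The law of $(d_1,d_2)$ was arbitrary. Thus $g(\pi+\pi')=g(\pi)+g(\pi')$ whenever $\pi+\pi'<1$, and $g(\pi)+g(1-\pi)=1$. Since $g\ge0$, it follows that $g(\pi)=\pi$. □

**Theorem 15.** *Consider a domain with $k\ge4$ binary and at least six continuous variables. Let a metric satisfy Assumptions 1–3 and 5 with $q<2^{k-2}$. Then there are an ordered structure $B$, a nonequivalent structure $B'$, and a nonempty open subset of $\Theta_B$ on which $S(B')>S(B)$ whp.*

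**Proof:** Let $d_1,d_2,d_3$ be independent, each equal to 0 with probability $\eta$. Unless $d_1=d_2=1$, let $u$ be $N(0,1)$ for every component label. When $d_1=d_2=1$, give $u$ the moments

$$
(M_1-\eta M_0)/(1-\eta).
$$

Then $u$ has moments $M_i$ given $d_j=i$, for both $j=1$ and $j=2$. Its unconditional moments are $(1-\eta)M_1+\eta M_0$.

After dividing $u$ by $\sqrt R$, both the displayed vector and the unconditional vector tend to the standard normal moments as $\eta\to0$, uniformly in $R\ge1$. Fix $\eta>0$ small enough that Lemma 12 realizes both with components of variance $R/2$.

Put $J=w(y;u)$. Equations (7) and (8) and Lemma 14 give

$$
w(y;d_j)=J-(1-\eta)\Lambda+O(1)\quad(j=1,2),
$$

$$
w(y;U_d)=J-(1-\eta)^2\Lambda+O(1).
$$

By condition 2, $J$ is unchanged if we replace the law of $u$ by the mixture with the same unconditional moments whose components *all* have variance $R/2$. For that mixture, (7) and the inequality $w(y;U_d)\ge0$ give $J\ge\Lambda-O(1)$. Returning to the original distribution, we obtain

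$$
w(y;d_1)+w(y;d_2)-w(y;U_d)=J-(1-\eta^2)\Lambda+O(1)\ge\eta^2\Lambda-O(1). \tag{9}
$$

This is positive for large $R$.

Finally, let $d_1,d_2$ be roots of $B$, let each later discrete variable have all earlier ones as parents, and let $y$ have parents $U_d$. Our law of $(U_d,y)$, with the other variables independent, belongs to $B$. Obtain $B'$ by deleting the arcs into $y$ and adding $d_1\leftarrow y\to d_2$. The limit of $(S(B')-S(B))/m$ is the left side of (9). By continuity, it is positive on a neighborhood of our parameter. □

For $q\ge3$, we do not know whether a similar bound holds for metrics that lack continuous, nontrivial limits.

## 5 Special-Case Metrics

We now construct two metrics that allow arbitrary competitors. They are not marginal likelihoods, and their guarantees are asymptotic and concern ordered true networks. The null-set arguments follow the pattern of Meek (1995).

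Let $\Theta_B^0$ be the set of parameters with *common slopes*: intercepts and variances may depend on discrete parents, but regression coefficients may not. We give it Lebesgue measure in its own coordinates.

Let $\mathcal H(X)$ be the entropy of $X$ with respect to counting and Lebesgue measure, and put

$$
H(X)=\mathcal H(X_d),\qquad h(X)=\tfrac12\log\det\mathbb E\operatorname{Cov}(X_c\mid X_d).
$$

An empty determinant equals one. For a set function $g$, write $g[B]=\sum_x\big(g(x\Pi_x)-g(\Pi_x)\big)$. By the chain rule, $\mathcal H[B]\ge\mathcal H(U)$, with equality exactly when the distribution factors according to $B$.

For continuous $y$, the increment $h(yX)-h(X)$ is half the log of a mean squared residual. The residual comes from projecting $y$ on the span of $X_c$ and all functions of $X_d$. Under common slopes, the true regression lies in this span when $X=\Pi_y$. Listing the discrete variables first, we obtain

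$$
H[B]=H(U),\qquad h[B]=h(U)\qquad(\theta\in\Theta_B^0). \tag{10}
$$

**Lemma 16.** *Let $B$ be ordered, and let $B'$ be a nonequivalent structure with no more arcs than $B$. There is a $\theta\in\Theta_B^0$ such that $P_\theta$ does not factor according to $B'$, and $(H[B'],h[B'])\ne(H[B],h[B])$.*

**Proof:** Either some arc $a\to b$ of $B$ joins variables that are nonadjacent in $B'$, or the adjacencies agree and some unshielded triple $a-b-c$ is a collider in exactly one structure. Let $X$ be this pair or triple, and make all other arcs inactive. Each of $\mathcal H,H,h$ is then additive over the variables outside $X$, so we may compute the differences in the structures induced on $X$.

If $X$ is discrete, choose tables that violate the independence asserted by $B'$. Then $H[B']>H[B]$.

Otherwise, write $\tilde a$ for a standardized version of $a$, using a nonconstant numerical coding if $a$ is discrete. All noises below are standard normal. There are three cases.

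- *A missing arc.* Here $b$ is continuous. Let $b=\tilde a+\text{noise}$. Then $a,b$ are dependent and $h[B']-h[B]=\frac12\log2$.
- *A collider in $B$.* Again $b$ is continuous. Let $b=\tilde a+\tilde c+\text{noise}$. Then $a,c$ are dependent given $b$, and $h[B']-h[B]=\frac12\log(4/3)$.
- *A collider in $B'$.* One end, say $c$, is continuous, since otherwise $b$ would be discrete too. Choose the two dependences so that $c$ is correlated with $\tilde a$. By (10), $h[B']-h[B]=h(a)+h(c)-h(ac)>0$. □

### 5.1 A Metric for Common Slopes

Let $\hat H(X)$ be the empirical entropy of $X_d$. Let $\hat h(X)$ be half the log determinant of the pooled within-state sample covariance of $X_c$, or zero if that matrix is singular. Define

$$
F(X)=-m^{9/8}\hat H(X)-m\,\hat h(X)-m^{3/4}\binom{|X|}{2}. \tag{11}
$$

This metric satisfies Assumptions 1, 2, and 4. Its weights give priority to the fit among the discrete variables, then to the pooled fit, and then to the number of arcs.

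**Theorem 17.** *In any mixed domain, let $B$ be ordered. For almost every $\theta\in\Theta_B^0$, metric (11) prefers $B$ whp to every nonequivalent structure, ordered or not.*

**Proof:** Fix a nonequivalent $B'$. Put $\delta_H=H[B']-H(U)$ and $\delta_h=h[B']-h(U)$. The estimates have errors $O_P(m^{-1/2})$. With $|B|$ denoting the number of arcs, (10) gives

$$
S(B)-S(B')=m^{9/8}\delta_H+m\delta_h+m^{3/4}(|B'|-|B|)+O_P(m^{5/8}). \tag{12}
$$

Fix a topological ordering of $B'$. The chain rule gives $\delta_H\ge0$. Equality means that each discrete node is independent of its discrete predecessors given its discrete parents.

We claim that $\delta_H=0$ implies $\delta_h\ge0$. It suffices to show that the increment of $h$ at each node cannot increase when its parents are replaced by all its predecessors. For a continuous node, this follows from the description by projections.

For a discrete node $d$, let $A,W$ be its discrete and continuous parents, and let $A',W'$ be its discrete and continuous predecessors. Put

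$$
\Sigma=\mathbb E\operatorname{Cov}(W'\mid A),\qquad g=\mathbb E[W'\mid Ad]-\mathbb E[W'\mid A],\qquad G=\mathbb E\,gg^{\mathsf T}.
$$

Define $\Sigma',g',G'$ with $A'$ in place of $A$. Then $\Sigma'\preceq\Sigma$. Since $d$ is independent of $A'$ given $A$, we have $\mathbb E[g'\mid Ad]=g$, and hence $G\preceq G'$.

The increment for the parents is $\frac12\sum_j\log(1-\kappa_j)$, where the $\kappa_j$ are the eigenvalues of $G_{WW}$ relative to $\Sigma_{WW}$. The increment for the predecessors is the same expression in the eigenvalues of $G'$ relative to $\Sigma'$. All these eigenvalues lie in $[0,1)$. By the Courant–Fischer principle, the $j$th largest in the second list is at least the $j$th largest in the first. The claim follows.

Both $\delta_H$ and $\delta_h$ are analytic on the connected set $\Theta_B^0$. If $\delta_H$ is not identically zero, it is positive almost everywhere. If it is identically zero and $\delta_h$ is not, then $\delta_h$ is positive almost everywhere. If both vanish identically, Lemma 16 gives $|B'|>|B|$. In each case, (12) is positive whp. □

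The collider in Theorem 11 has no slopes, so metric (11) handles it correctly. That theorem therefore implies that (11) fails for some networks with state-dependent slopes.

### 5.2 A Metric with Exponentially Many Moments

We use the fact that two univariate mixtures of at most $n$ normal distributions coincide if their first $4n-2$ moments agree (Moitra and Valiant, 2010). Applying it to every linear projection gives the same statement in any dimension.

**Theorem 18.** *In a domain with $k$ binary variables and at least two continuous variables, there is a metric with full recovery whose terms use only local counts and within-state sample moments of order at most $q=2^{k+2}$. It satisfies Assumption 5 for this $q$.*

**Proof:** Let $M_X(\theta)$ list the expectations of all products of a state indicator of $X_d$ with a monomial in $X_c$ of degree at most $q$. Let $\hat M_X$ be its sample version. Given $X_d$, the law of $X_c$ has at most $2^k$ normal components. Hence $M_X(\theta)$ determines $\mathcal H_\theta(X)$. Both are continuous in $\theta$, the latter by dominated convergence.

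Exhaust the parameter set of a complete ordered structure by compact sets $K_1\subseteq K_2\subseteq\cdots$. Find the least $j$ for which some $\theta\in K_j$ satisfies $\|M_X(\theta)-\hat M_X\|\le m^{-1/3}$. Let $\hat{\mathcal H}(X)$ be the largest entropy among these parameters, or zero if there is no such $j$.

If the truth lies in $K_J$, then whp the error for every $X$ is at most

$$
\varepsilon_J(m)=\max_X\,\sup\big\{|\mathcal H_\theta(X)-\mathcal H_{\theta'}(X)|:\ \theta,\theta'\in K_J,\ \|M_X(\theta)-M_X(\theta')\|\le2m^{-1/3}\big\}.
$$

By compactness, $\varepsilon_J(m)\to0$. A diagonal choice gives positive $b_m\to0$ with $\varepsilon_J(m)=o(b_m)$ for every $J$. Define

$$
F(X)=-m\hat{\mathcal H}(X)-mb_m\binom{|X|}{2}.
$$

Then $w$ is mutual information, and Assumption 5 holds.

Let $\theta\in\Theta_B$, and let $B'$ be nonequivalent to $B$. If $P_\theta$ does not factor according to $B'$, then $B$ wins whp by a margin proportional to $m$. Factorization is a family of identities between marginal densities, each analytic in $\theta$. It therefore holds either on a null set or throughout $\Theta_B$. In the latter case, $B'$ has more arcs by Lemma 16, and the penalty exceeds the estimation error whp. □

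Theorems 15 and 18 determine the required moment order, among metrics satisfying Assumption 5, to within a factor of 16.
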